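# Approximate Co-Sufficient Sampling with Held-Out Data: Sharp Limits on Power under Validity for Every Test Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate co-sufficient sampling (aCSS) calibrates an arbitrary test statistic by generating copies of the data. In high dimensions, its optimal power has been established only by giving up validity for arbitrary statistics. We determine the best power compatible with that validity, for model-X conditional independence testing with Gaussian covariates. With $n$ labeled and $m\ge n$ unlabeled observations from an $s$-sparse linear model in dimension $d$, the minimax detection boundary is
$$\beta^2\asymp \frac1n+\frac sm\log\Big(1+\frac d{ns}\Big).$$
For a dense logistic model with $n\ll m\ll d$, it is $\beta^2=n^{-1}\exp\{(1+o(1))\,d/(C_*m)\}$, with an explicit constant $C_*\approx1.37$. The lower bounds cover every sampler that does not read the response, whether or not its copies are exchangeable. The upper bounds come from a new sampler that uses a held-out estimator, including its error, as the aCSS perturbation. It requires either the covariance of the covariates or a sample of covariates alone. It remains valid and powerful when the null parameter cannot be estimated consistently.

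**Keywords:** Approximate sufficiency; Conditional randomization test; Minimax testing; Model-X; Unlabeled data.

## 1 Introduction

Consider testing $H_0:X\perp\!\!\!\perp Y\mid Z$ from data $X,Y\in\mathbb R^n$ and $Z\in\mathbb R^{n\times d}$, where the law of $X$ given $Z$ depends on an unknown $\theta\in\mathbb R^d$. A resampling test generates copies $\widetilde X^{(1)},\dots,\widetilde X^{(M)}$, sets $\widetilde X^{(0)}=X$, and reports
$$\mathrm{pval}_T=\sum_{k=0}^M w_k\,1\{T(\widetilde X^{(k)},Y,Z)\ge T(X,Y,Z)\},\tag{1}$$
usually with $w_k=1/(M+1)$. The attraction is that one set of copies serves for every statistic $T$ and every law of $Y$ given $Z$. For known $\theta$, this is the conditional randomization test (CRT) of Candès et al. (2018).

For unknown $\theta$, one can plug in an estimate computed from $m$ unlabeled observations of $(X,Z)$. Without sparsity this requires $m\gg nd$ (Berrett et al., 2020), and in-sample fitting can inflate the Type-I error (Niu et al., 2024). Zhang et al. (2026) improve the estimate using external data. Conditioning on a sufficient statistic is exact (Huang and Janson, 2020; Wang and Janson, 2022), but it degenerates for linear models with $d\ge n+m$ and for logistic models with continuous covariates. The aCSS method conditions instead on a perturbed estimator (Barber and Janson, 2022; Zhu and Barber, 2023) or on posterior draws (Bhaduri et al., 2025).

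Our starting point is Xie and Huang (2025), who generalized aCSS and analyzed its power. For sparse linear models they give two guarantees under different tunings. Their Theorem 5.1 covers every statistic, but needs a perturbation that shrinks as the estimation error grows. Their Theorem 6.2 reaches the optimal detection rate, but only for particular statistics, and they note that its validity may not extend further. This leaves open how much power is possible, by any method, when validity for every statistic is required.

*Our contributions.* (1) We show that a Gaussian perturbation with a suitable mean makes the perturbed observation exactly sufficient, and that held-out data can approximately supply such a perturbation. (2) We obtain the minimax detection rate in the linear model for all $d$, $s$ and $m\ge n$. Without sparsity, vanishing effects are detectable if and only if $d=o(nm)$. (3) For the logistic model we obtain the exact exponent of the detection boundary. Detection of vanishing effects breaks down at $d\sim C_*m\log n$.

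The closest earlier lower bound we know, Theorem 5 of Berrett et al. (2020), concerns the plug-in sampler only. Ours assume only validity of the p-value. This matters because joint exchangeability is not necessary for Type-I error guarantees (Barber and Ramdas, 2026).

Several ingredients have precedents. Gaussian noise in an estimated log density is corrected exactly in the penalty method of Ceperley and Dewing (1999). That sampling can be easier than learning is the theme of Axelrod et al. (2020). Our estimator uses the proportionality of least squares to $\theta$ under Gaussian designs (Brillinger, 1982), a moment estimate of signal strength (Dicker, 2014), and rotation invariance as in Zhao et al. (2022). The lower bounds use the simultaneous coupling of Kleinberg and Tardos (2002); see also Angel and Spinka (2019).

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\Phi$ is the standard normal distribution function, and $\psi(t)=1/(1+e^{-t})$. Positive constants $c,C$ may change between lines. We assume $n,d\ge2$. All proofs are in the Appendix.

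## 2 aCSS with a held-out perturbation

### 2.1 Review: Gaussian aCSS

Let $\mathrm d_{\rm exch}$ be the total variation distance from the law of $(X,\widetilde X^{(1)},\dots,\widetilde X^{(M)})$ to the set of exchangeable laws. With equal weights, it bounds the excess Type-I error of (1) for every $T$.

For $X\sim N(\eta,I_n)$, the Gaussian aCSS of Xie and Huang conditions on $X+\sigma U$, where $U\sim N(0,I_n)$. The conditional law of $X$ still involves $\eta$, so an estimate is substituted. The resulting bound on $\mathrm d_{\rm exch}$ is of order $\sigma\|\hat\eta-\eta\|$. A small $\sigma$ gives validity, but it also makes the copies close to $X$.

### 2.2 Hold-out aCSS and approximate validity

Let $X$ have density proportional to $\exp(\eta^\top x)$ with respect to a known measure $\nu$ on $\mathbb R^n$. Suppose we could draw
$$S\mid X\sim N(X+\sigma^2\eta,\ \sigma^2I_n).\tag{2}$$
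The joint density of $(X,S)$ would be proportional to $\exp\{-\|S-x\|^2/(2\sigma^2)\}\exp(\eta^\top S)$. The conditional law of $X$ would therefore be
$$q(\mathrm dx\mid S)\propto\exp\{-\|S-x\|^2/(2\sigma^2)\}\,\nu(\mathrm dx),\tag{3}$$
which is free of $\eta$. We call independent draws from (3), with $S$ as in (2), *ideal copies*. They are exactly exchangeable with $X$.

To realize (2) it suffices to have an independent estimate distributed as $N(\eta,\sigma^{-2}I_n)$. This estimate may be very inaccurate.

> **Algorithm 1: Hold-out aCSS.**
>
> (i) From data independent of $X$, compute an estimate $\hat\eta$ and a covariance estimate $\hat V\succeq0$.
>
> (ii) If $\sigma^2\|\hat V\|>1$, set every copy equal to $X$. Otherwise draw $U\sim N(0,\sigma^{-2}I_n-\hat V)$ and set $S=X+\sigma^2(\hat\eta+U)$.
>
> (iii) In the second case, draw the copies independently from $q(\cdot\mid S)$. Compute (1) with equal weights.

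**Theorem 2.1.** *Suppose that $\hat\eta=\eta+\mathcal G+b$, where $\mathcal G\mid\hat V\sim N(0,\hat V)$ and $(\mathcal G,b,\hat V)$ is independent of $X$. For every $M$ and $\lambda\in(0,1)$, the joint law of $X$ and its copies is within total variation distance*
$$\mathbb P(\sigma^2\|\hat V\|>1-\lambda)+\mathbb E\min\{1,\ \sigma\|b\|/\sqrt{2\pi\lambda}\}$$
*of the joint law of $X$ and ideal copies. In particular, this bounds $\mathrm d_{\rm exch}$.*

Gaussian estimation error thus restricts $\sigma$ through the largest eigenvalue of its covariance. In the plug-in bound it does so through the trace.

## 3 Application to CRT with power analysis

### 3.1 Preliminaries

We observe $n$ labeled rows $(X,Y,Z)$, $m$ unlabeled rows $(X',Z')$, and $\ell$ rows of covariates alone, all independent. Put $N=n+m$, and let $(X_*,Z_*)$ stack $(X,Z)$ and $(X',Z')$. Covariate rows are $N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in a fixed interval $[\Lambda^{-1},\Lambda]$. We consider two models:
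$$\text{linear: }X_i\mid Z_i\sim N(Z_i^\top\theta,1),\qquad\text{logistic: }X_i\mid Z_i\sim\mathrm{Bernoulli}\{\psi(Z_i^\top\theta)\}.$$
The parameter space is $\Theta_s=\{\theta:\|\theta\|_0\le s,\ \theta^\top\Sigma\theta\le1\}$. In the logistic model we take $s=d$.

As in Wang and Janson (2022) and Xie and Huang (2025), power is evaluated under
$$Y=\beta X+Z\xi+e,\qquad e\sim N(0,I_n),\qquad\xi^\top\Sigma\xi\le1.\tag{4}$$
Write $\mathrm{Pow}(\theta)=\mathbb P(\mathrm{pval}_T\le\alpha)$ under (4).

**Definition 3.1 (Validity for every statistic).** A *sampler* is any randomized procedure that reads all the data except $Y$ and returns copies in the sample space of $X$, with nonnegative weights summing to one. It is *$\varepsilon$-valid* if, under $H_0$,
$$\mathbb P(\mathrm{pval}_T\le\alpha)\le\alpha+\varepsilon$$
for every $\theta\in\Theta_s$, every law of $Y$ given $Z$, every statistic $T(X,Y,Z)$ and every $\alpha$.

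The definition includes the plug-in CRT, the conditional CRT, and weighted and generalized aCSS. As in the semi-supervised analyses cited above, $T$ uses the labeled rows only.

### 3.2 Construction of the perturbation

**Assumption 3.2 (Held-out data).** We have $m\ge n$. The rows without $Y$ are divided into two batches. Batch $k$ has $L_k\ge4d$ rows, of which $m_k\ge\varpi m$ include $X'$, for a fixed $\varpi>0$.

Having $\ell=8d$ always supplies enough rows, and $\ell=0$ does so when $m\ge8d$. If $\Sigma$ is known, the extra rows can be simulated. Constants in the upper bounds depend on $\Lambda$ and $\varpi$.

In batch $k$, let $B$ be the $L\times d$ design, where $L=L_k$, and let $G=B^\top B$. Let $x\in\mathbb R^L$ contain the observed $X_i'$, minus $1/2$ in the logistic model, and zeros in the remaining rows. Define
$$\hat\theta_k=\frac L{m_k}G^{-1}B^\top x,\qquad\hat\Omega_k=\frac{L^2\hat\nu^2}{m_k^2}G^{-1},\qquad\hat q_k=\frac{\hat\theta_k^\top G\hat\theta_k-\operatorname{tr}(G\hat\Omega_k)}L,$$
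where $\hat\nu^2=\|x-BG^{-1}B^\top x\|^2/(L-d)$.

The estimator $\hat\theta_k$ targets $\omega(\rho)\theta$, where $\rho^2=\theta^\top\Sigma\theta$. Here $\omega\equiv1$ in the linear model, and $\omega(\rho)=\mathbb E\psi'(\rho\zeta)$ with $\zeta\sim N(0,1)$ in the logistic model.

> **Algorithm 2: Hold-out aCSS CRT.**
>
> (i) Let $\mathcal A$ index the $K=\min(d,ns)$ entries of $\hat\theta_1$ that are largest in absolute value.
>
> (ii) Set $\hat\omega=\omega(\hat\rho)$, where $\hat\rho$ minimizes $|\rho^2\omega(\rho)^2-\hat q_1|$ over $[0,1]$.
>
> (iii) Run Algorithm 1 with $\hat\eta=Z_{\mathcal A}(\hat\theta_2)_{\mathcal A}/\hat\omega$ and $\hat V=Z_{\mathcal A}(\hat\Omega_2)_{\mathcal A,\mathcal A}Z_{\mathcal A}^\top/\hat\omega^2$, where $Z_{\mathcal A}$ consists of the selected columns.

No Markov chain is needed. Given $S$, the coordinates of a copy are independent. They are $N\{S_i/(1+\sigma^2),\sigma^2/(1+\sigma^2)\}$ in the linear model and $\mathrm{Bernoulli}[\psi\{(S_i-1/2)/\sigma^2\}]$ in the logistic model.

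Put $d_*=ns\log\{1+d/(ns)\}$. Then $d_*\le d$, and $d_*\asymp d$ when $s\ge d/n$.

**Theorem 3.3.** *Under Assumption 3.2, in either model, Algorithm 2 is $\varepsilon_n$-valid with*
$$\varepsilon_n=C\sigma\sqrt{(n+d_*)/m}+Ce^{-cn}.$$
*If $T=Y^\top X$, $0<\beta\le1$ and $\alpha(M+1)\ge1$, then for all $\theta\in\Theta_s$,*
$$\mathrm{Pow}(\theta)\ge1-\varepsilon_n-\frac C{\alpha n\beta^2\gamma},$$
*where $\gamma=\sigma^2/(1+\sigma^2)$ in the linear model and $\gamma=\Phi\{-1/(2\sigma)\}$ in the logistic model.*

### 3.3 Power optimality in the linear model

Define
$$\tau^2=\frac1n+\frac sN\log\Big(1+\frac d{ns}\Big).$$

**Theorem 3.4.** *Consider the linear model.*

*(i) Suppose Assumption 3.2 holds, and fix $\alpha,\varepsilon\in(0,1)$. There are constants $c,C$ such that, for $n\ge C$, Algorithm 2 with $\sigma^2=cm/(n+d_*)$ is $\varepsilon$-valid. With $T=Y^\top X$ and $\alpha(M+1)\ge1$, its power is at least $1-2\varepsilon$ throughout $\Theta_s$ whenever $C\tau\le\beta\le1$.*

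*(ii) Let $\Sigma=I_d$ be known, and let $m,\ell\ge0$ be arbitrary. For each $\delta>0$ there is $c_\delta>0$ such that, if $|\beta|\le c_\delta\min(\tau,1)$, then every $\varepsilon$-valid sampler satisfies, for all $T$, $\xi$ and $\alpha$,*
$$\inf_{\theta\in\Theta_s}\mathrm{Pow}(\theta)\le\alpha+\varepsilon+\delta.$$

The theorem has three consequences.

(1) *The cost of validity for every statistic.* Take $m=0$, $d\ge n^3$ and $s\log d=o(\sqrt n)$. Theorem 6.2 of Xie and Huang detects $\beta\asymp n^{-1/2}$, whereas part (ii) requires $\beta\gtrsim\sqrt{s\log d/n}$. Their statistic-specific guarantee therefore cannot be made universal by any sampler, even when $s=1$.

(2) *The value of unlabeled data.* For $m\ge n$, the parametric rate is attainable if and only if $m\gtrsim d_*$.

(3) *Dense models.* The boundary stops growing with $s$ at $s=d/n$, where it reaches $\tau^2\asymp1/n+d/(nm)$. Vanishing effects are thus detectable for $m\ll d\ll nm$, although a dense $\theta$ is not estimable there.

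Without unlabeled data, one can discard $Y$ on half of the rows. For known $\Sigma$ and $d\asymp n$, this gives the parametric rate with validity for every statistic of the other half. The next result shows that withholding rows from the statistic is essential.

**Proposition 3.5.** *In the linear model, let $\Sigma=I_d$ and $s=d\ge4N$. Suppose a sampler returns copies of all of $X_*$ and is $\varepsilon$-valid for all statistics $T(X_*,Y,Z_*)$. If $N\to\infty$ and $\beta\to0$, then $\inf_\theta\mathrm{Pow}(\theta)\le\alpha+\varepsilon+o(1)$.*

This covers any generalized aCSS method whose exchangeability guarantee applies to the pooled data.

### 3.4 Power optimality in the logistic model

Let
$$C_*=32\{\mathbb E\psi'(\zeta)\}^2\approx1.37,\qquad\zeta\sim N(0,1).$$

**Theorem 3.6.** *Consider the logistic model with $n$, $m/n$, $d/m$ and $\ell/d$ all tending to infinity. Fix $\alpha,\delta\in(0,1)$, and let $0<\beta\le1$.*

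*(i) If $\log(n\beta^2)\ge(1+\delta)d/(C_*m)$, then Algorithm 2 can be tuned to be $o(1)$-valid with $\inf_\theta\mathrm{Pow}(\theta)\to1$ for $T=Y^\top X$.*

*(ii) Let $\Sigma=I_d$ be known. If $\log(n\beta^2)\le(1-\delta)d/(C_*m)$ and $\beta\to0$, then every $\varepsilon$-valid sampler has $\inf_\theta\mathrm{Pow}(\theta)\le\alpha+\varepsilon+o(1)$, for all $T$ and $\xi$.*

For $\beta=n^{-b}$ with $0<b<1/2$, the transition is at $d\sim C_*(1-2b)\,m\log n$. Binary data tolerate a much smaller dimension than Gaussian data because a binary coordinate cannot be moved by a small amount.

## 4 Discussion

A held-out estimate need not be accurate to support resampling. It is enough that its error is nearly centered and Gaussian, with a known covariance. In the two models studied here, this principle attains the best detection boundary available to any sampler valid for every statistic.

Theorem 2.1 holds for every natural exponential family, but our verification of its hypothesis uses Gaussian covariates. We do not know the boundary when $d\gg m$, $\Sigma$ is unknown and no extra covariate rows exist. Algorithm 2 also takes $s$ as an input. The choice $s=d$ is always valid, and adaptation to $s\ll d/n$ remains open.

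# Appendix

Appendix A states three lemmas. Appendix B derives the main results from them, and Appendix C proves the lemmas. We use the following standard facts.

**(F1)** The total variation distance between $N(\mu,\Xi)$ and $N(\mu',\Xi)$ is at most $\|\Xi^{-1/2}(\mu-\mu')\|/\sqrt{2\pi}$.

**(F2)** The singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F3)** If $\Gamma$ is standard Gaussian with $k$ rows and $\Pi\succeq0$, then $\mathbb E\|\Gamma\Pi\Gamma^\top\|\le C(\operatorname{tr}\Pi+k\|\Pi\|)$. This follows from Chevet's inequality and Gaussian concentration (Vershynin, 2018).

**(F4)** If the negative log density of $\mu$ has Hessian at least $\lambda I$, then $\mathrm{Cov}_\mu\preceq I/\lambda$ and $W_2^2(\mu',\mu)\le\lambda^{-2}\mathbb E_{\mu'}\|\nabla\log(\mathrm d\mu'/\mathrm d\mu)\|^2$. These follow from the Brascamp–Lieb, Talagrand and logarithmic Sobolev inequalities (Bakry et al., 2014).

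## A Technical tools for power analysis

The first lemma reduces a power bound to finding a function that decreases whenever a copy moves far from $X$.

**Lemma A.1.** *Draw $\theta$ from a prior and run an $\varepsilon$-valid sampler. Choose $\widetilde X$ among $\widetilde X^{(0)},\dots,\widetilde X^{(M)}$ according to the weights, and put $\Delta=\widetilde X-X$. Suppose that for some functions $\varphi_\theta(x,Z)$ and constants $A>0$, $\delta\in(0,1)$,*
$$\mathbb P\big\{\theta\in\Theta_s,\ \ \varphi_\theta(\widetilde X,Z)-\varphi_\theta(X,Z)\le A-\|\Delta\|^2\big\}\ge1-\delta.\tag{5}$$
*Then, for all $T$, $\xi$ and $\alpha$,*
$$\inf_{\theta\in\Theta_s}\mathrm{Pow}(\theta)\le\alpha+\varepsilon+3\big(2\delta+|\beta|\sqrt{2A/\delta}\big)^{1/2}.$$
*The same holds for the samplers of Proposition 3.5, with $(X_*,Z_*)$ in place of $(X,Z)$.*

The second lemma shows that the non-Gaussian part of the error of $\hat\theta_k$ has no dimension factor.

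**Lemma A.2.** *Under Assumption 3.2, on an extended probability space,*
$$\hat\theta_k=\omega(\rho)\theta+\hat\Omega_k^{1/2}g_k+h_k,$$
*where $g_k\sim N(0,I_d)$ is independent of $\hat\Omega_k$. The event $\mathcal E_k=\{\|\hat\Omega_k\|\le C/m\}$ has probability at least $1-Ce^{-cm}$, and $\mathbb E\|h_k\|1_{\mathcal E_k}\le C/\sqrt m$. In the logistic model, also*
$$\mathbb E|\hat\omega-\omega(\rho)|\le C(m^{-1/2}+\sqrt d/m).$$

The third lemma says that, under a suitable prior, no direction chosen from the data is much better aligned with $Z\theta-\kappa X$ than a fixed direction.

**Lemma A.3.** *Consider the linear model with $\Sigma=I_d$. There are absolute constants $c_0\le1/6$ and $C$ with the following property. Let $J\ge8n$, $sJ\le d$ and $a^2=c_0\min\{\log(J/n),N/s\}$. Let $\theta$ have one nonzero entry $\pm a/\sqrt N$ in each of $s$ disjoint blocks of $J$ coordinates, with independent uniform positions and signs. Put $\rho^2=sa^2/N$ and $\kappa=\rho^2/(1+\rho^2)$. Then, for every unit vector $u$ computed from $(X_*,Z_*)$ and independent randomness,*
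$$\mathbb P\big(|\langle Z\theta-\kappa X,u\rangle|>t\sqrt\kappa\big)\le C/t,\qquad t\ge1.$$

## B Proof of main results

### B.1 Proof of Theorem 2.1

Let $\mathcal F=\{\sigma^2\|\hat V\|\le1-\lambda\}$. On $\mathcal F$ put $S^\circ=S-\sigma^2b$. Off $\mathcal F$, draw $S^\circ$ afresh from (2). Given $\hat V$, on $\mathcal F$, we have $\mathcal G+U\sim N(0,\sigma^{-2}I_n)$. Thus $(X,S^\circ)$ obeys (2).

Given $(X,\mathcal G,b,\hat V)$, on $\mathcal F$, the vectors $S$ and $S^\circ$ are Gaussian. Their common covariance is $\sigma^2I_n-\sigma^4\hat V\succeq\lambda\sigma^2I_n$, and their means differ by $\sigma^2b$. Apply (F1) and average. Drawing copies from the common kernel $q$ cannot increase total variation. ∎

### B.2 Proof of Theorem 3.3

**Step 1: Screening.** Suppose $K=ns<d$, so the model is linear. Put $f=\hat\theta_1-\theta$ and $t=\min_{j\in\mathcal A}|(\hat\theta_1)_j|$. At least $K-s\ge K/2$ selected coordinates have $\theta_j=0$. Hence
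$$t^2\le2\|f_{\mathcal A}\|^2/K,\qquad\|\theta_{\mathcal A^c}\|\le\sqrt s\,t+\|f_{\operatorname{supp}\theta}\|.$$
Condition on $\hat\Omega_1$ and put $z=\hat\Omega_1^{1/2}g_1$. Jensen's inequality gives
$$\exp\Big(\frac{\mathbb E\|z_{\mathcal A}\|^2}{4K\|\hat\Omega_1\|}\Big)\le\frac1K\sum_{j=1}^d\mathbb E\exp\Big(\frac{z_j^2}{4\|\hat\Omega_1\|}\Big)\le\frac{\sqrt2\,d}K.$$
By Lemma A.2,
$$\mathbb E\|\theta_{\mathcal A^c}\|1_{\mathcal E_1}\le C\sqrt{s\log(ed/K)/m}\le C\sqrt{d_*/(nm)}.$$
If $K=d$, the left side is zero. In both cases $K\le Cd_*$.

**Step 2: Validity.** Put $\mathcal G=Z_{\mathcal A}(\hat\Omega_2^{1/2}g_2)_{\mathcal A}/\hat\omega$. Given $Z$, the first batch and $\hat\Omega_2$, it has law $N(0,\hat V)$. Padding subvectors with zeros, we have $\hat\eta=Z\theta+\mathcal G+b$, where
$$b=Zh,\qquad h=-\theta_{\mathcal A^c}+\{\omega(\rho)/\hat\omega-1\}\theta_{\mathcal A}+(h_2)_{\mathcal A}/\hat\omega.$$
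The function $\omega$ is nonincreasing, so $\hat\omega\ge\omega(1)>0$. Since $Z$ is independent of $h$, Lemma A.2 and Step 1 give
$$\mathbb E\|b\|1_{\mathcal E_1\cap\mathcal E_2}\le\begin{cases}C\sqrt{(n+d_*)/m}&\text{(linear)},\\ C\sqrt{n/m+nd/m^2}&\text{(logistic)}.\end{cases}\tag{6}$$
The second bound is at most a constant times the first, because $n\le m$ and $d\asymp d_*$ when $s=d$.

By (F2), $\|\hat V\|\le C(n+K)/m$ with probability at least $1-Ce^{-cn}$. If $\sigma^2(n+d_*)/m$ is below a small constant, apply Theorem 2.1 conditionally on $Z$, with $\lambda=1/2$. This bounds the distance to ideal copies by $\varepsilon_n$. Otherwise the same bound is trivial for large $C$.

The law of $Y$ given all other variables depends only on $(X,Z)$. The bound therefore holds jointly with $(Y,Z)$, under both $H_0$ and (4). Validity follows.

**Step 3: Power.** It suffices to consider ideal copies. For one such copy, the variables $W_i=Y_i(X_i-\widetilde X_i)$ are i.i.d. Given $(Z_i,S_i)$, the variables $X_i$ and $\widetilde X_i$ are i.i.d. Hence
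$$\mathbb EW_i=\tfrac\beta2\,\mathbb E(X_i-\widetilde X_i)^2.$$
We claim that $\mathbb EW_i\ge c\beta\gamma$ and $\mathbb EW_i^2\le C\gamma$. In the linear model this follows from $X_i-\widetilde X_i\sim N(0,2\gamma)$ and the Cauchy–Schwarz inequality.

In the logistic model, condition on $Z_i$. For $x\in\{0,1\}$, let $p_x=\mathbb P(X_i=x\mid Z_i)$, and let $f_x$ be $p_x$ times the $N(x+\sigma^2Z_i^\top\theta,\sigma^2)$ density. Then
$$\mathbb P(X_i\ne\widetilde X_i\mid Z_i)=\int\frac{2f_0f_1}{f_0+f_1},$$
which lies between $\int\min(f_0,f_1)$ and twice that quantity. Moreover,
$$2\min(p_0,p_1)\,\gamma\le\int\min(f_0,f_1)\le\gamma.$$
The lower bound holds because the two normal densities have overlap $2\gamma$. The upper bound follows by splitting the integral at the midpoint of their means. This proves the claim.

Chebyshev's inequality gives $\mathbb P(\sum_iW_i\le0)\le C/(n\beta^2\gamma)$. The p-value exceeds $\alpha$ only if at least $\lfloor\alpha(M+1)\rfloor\ge\alpha M/2$ copies have $\sum_iW_i\le0$. Markov's inequality completes the proof. ∎

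### B.3 Proof of Theorem 3.4

Part (i) follows from Theorem 3.3. Indeed, $m\ge n$ implies
$$\frac1{n\gamma}=\frac1n+\frac{n+d_*}{cnm}\le C\tau^2.$$

For part (ii), first take $\theta=0$. By (F1), the laws under $\beta$ and under $0$ are within $|\beta|\sqrt n$ in total variation. This proves the assertion when $\tau^2\le9/n$, which includes the case $d\le8n$.

Otherwise put $s'=\min\{s,\lfloor d/(8n)\rfloor\}$ and $J=\lfloor d/s'\rfloor\ge8n$. If $s'=s$, then $1+d/(ns)\le(J/n)^2$. If $s'<s$, then $s\log\{1+d/(ns)\}\le d/n\le16s'$. In both cases
$$s'\log(J/n)\ge c\,s\log\{1+d/(ns)\}.$$
The prior of Lemma A.3 with $s'$ blocks is therefore supported on $\Theta_s$ and has $\kappa\ge c\min(\tau^2,1)$.

Take $\varphi_\theta(x,Z)=4\langle Z\theta,x\rangle/\kappa-2\|x\|^2$. Let $u=\Delta/\|\Delta\|$, with any unit vector used if $\Delta=0$. Then
$$\varphi_\theta(\widetilde X,Z)-\varphi_\theta(X,Z)=\frac4\kappa\langle Z\theta-\kappa X,\Delta\rangle-2\|\Delta\|^2\le\frac4{\kappa^2}\langle Z\theta-\kappa X,u\rangle^2-\|\Delta\|^2.$$
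The covariate-only rows are independent of everything else and count as internal randomness. Lemma A.3 thus gives (5) with $A=4t^2/\kappa$ and failure probability $C/t$. Apply Lemma A.1, choosing first $t$ large and then $c_\delta$ small. ∎

### B.4 Proof of Proposition 3.5

Take $\theta\sim N\{0,I_d/(2d)\}$. Put $\mu=Z_*\theta$, $\Xi=Z_*Z_*^\top/(2d)$ and $\Pi=\Xi(I+\Xi)^{-1}$. The posterior of $\mu$ is $N(\Pi X_*,\Pi)$. By (F2), with probability tending to one, $\|\theta\|\le1$ and $\Pi\succeq I/33$.

Let $\varphi_\theta(x,Z_*)=132(\mu^\top x-x^\top\Pi x/2)$ and $y=(\Delta^\top\Pi\Delta)^{1/2}$. Given the data and $\Delta$, the increment of $\varphi_\theta$ is $132(\zeta y-y^2/2)$ for a standard normal $\zeta$. This is at most
$$132\zeta^2-33y^2\le132\zeta^2-\|\Delta\|^2.$$
For each fixed $\delta$, condition (5) therefore eventually holds with a constant $A$. Apply Lemma A.1 and let $\delta\downarrow0$. ∎

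### B.5 Proof of Theorem 3.6

**Step 1: The upper bound.** Fix a small $\lambda>0$ and any $M\ge1/\alpha$. Take $m_2=\lfloor(1-\lambda)m\rfloor$, divide the covariate-only rows evenly, and set
$$\sigma^2=4\omega(1)^2(1-\lambda)^3m/d.$$
In the second batch, $\hat\nu^2\le m_2/\{4(L-d)\}$. Whitening and (F2) give $\|ZG^{-1}Z^\top\|\le\{1+o_p(1)\}d/L$. Hence
$$\|\hat V\|\le\{1+o_p(1)\}\frac d{4\omega(1)^2m_2},$$
and $\sigma^2\|\hat V\|\le1-\lambda$ with probability tending to one. By (6), $\sigma\|b\|=O_p(\sqrt{n/m})=o_p(1)$. These statements are uniform in $\theta$, so Theorem 2.1 places the copies within $o(1)$ of ideal ones. Finally,
$$-\log\gamma\sim\frac1{8\sigma^2}=\frac d{(1-\lambda)^3C_*m}.$$
For small $\lambda$ we get $n\beta^2\gamma\to\infty$, and Step 3 of Section B.2 proves (i).

**Step 2: Leave-one-out posterior means.** For (ii), fix $\rho,\iota\in(0,1)$ and take $\theta\sim N(0,\rho^2I_d/d)$. Then $\mathbb P(\theta\in\Theta_d)\to1$. Put $\eta=Z_*\theta$ and $y_j=2(X_*)_j-1$. For $i\le n$, let $\pi_i$ be the posterior with row $i$ deleted, and let $\bar\theta_i$ be its mean.

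Let $\epsilon=5\sqrt{N/d}\to0$ and $\mathcal H=\{\|Z_*Z_*^\top/d-I\|\le\epsilon\}$. By (F2), $\mathbb P(\mathcal H)\to1$. Let $\mathcal H_i\supseteq\mathcal H$ be the same event with row $i$ deleted.

The gradient of the log posterior has posterior mean zero, so
$$\bar\theta_i=\frac{\rho^2}d\sum_{j\ne i}y_j\,\mathbb E_{\pi_i}\{\psi(-y_j\eta_j)\}\,(Z_*)_j.$$
Under $\pi_i$, the vector $\eta_{-i}$ has density proportional to
$$\exp(-\eta_{-i}^\top\Xi^{-1}\eta_{-i}/2)\prod_{j\ne i}\psi(y_j\eta_j),$$
where $\|\Xi/\rho^2-I\|\le\epsilon$ on $\mathcal H_i$. Replacing $\Xi$ by $\rho^2I$ gives a product measure under which $\mathbb E\psi(-y_j\eta_j)=2\omega(\rho)$.

The gradients of the two log densities differ by $(\Xi^{-1}-\rho^{-2}I)\eta_{-i}$. By (F4), the measures are within $C\epsilon\sqrt N$ in $W_2$. Since $\psi$ is Lipschitz, on $\mathcal H_i$ we obtain
$$\|\bar\theta_i\|^2\le\{1+o(1)\}\,4\rho^4\omega(\rho)^2N/d,$$
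with a deterministic $o(1)$.

Put $b_i=Z_i^\top\bar\theta_i$, $t_0=(1-\iota)\rho^2/2$, and
$$W=\sum_{i\le n}(1+|b_i|)1\{|b_i|>t_0\}.$$
Given the other rows, $b_i\sim N(0,\|\bar\theta_i\|^2)$. Therefore
$$\mathbb EW1_{\mathcal H}\le n\exp\Big[-\{1+o(1)\}\frac{(1-\iota)^2d}{32\,\omega(\rho)^2N}\Big].\tag{7}$$

**Step 3: The effect of flipping one coordinate.** Work on $\mathcal H$. The squared distance from $Z_i$ to the span of the other rows is at least $(1-\epsilon)d$, and $\|Z_i\|^2\le(1+\epsilon)d$. On the orthogonal complement of that span, $\pi_i$ agrees with the prior. By (F4), its covariance is at most $\rho^2I/d$. Thus, under $\pi_i$, the variable $\eta_i-b_i$ is a centered Gaussian of variance $\rho^2+o(1)$ plus an independent centered variable of variance $o(1)$.

Both $\psi(t)$ and $t\psi(t)$ are Lipschitz. Uniformly over $|b_i|\le t_0$, it follows that
$$\mathbb E(y_i\eta_i\mid X_*,Z_*)=\frac{\mathbb E_{\pi_i}\{y_i\eta_i\,\psi(y_i\eta_i)\}}{\mathbb E_{\pi_i}\psi(y_i\eta_i)}=\mu(y_ib_i)+o(1),$$
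where $\mu(t)$ is the mean of the density in $z$ proportional to
$$e^{-(z-t)^2/(2\rho^2)}\psi(z)\ \propto\ e^{z(t/\rho^2+1/2)}\,\frac{e^{-z^2/(2\rho^2)}}{\cosh(z/2)}.$$
The last fraction is even. Hence $\mu$ is strictly increasing and vanishes at $-\rho^2/2$, so $c_1=\min\{1,\mu(-t_0)/2\}$ is positive.

For any $b_i$, the posterior mean of $y_i\eta_i$ is at least $-|b_i|$, since tilting by an increasing function raises the mean. For large $n$, on $\mathcal H$, we conclude that
$$\mathbb E(y_i\eta_i\mid X_*,Z_*)\ge c_1-(1+|b_i|)1\{|b_i|>t_0\},\qquad i\le n.$$

**Step 4: The lower bound.** Each nonzero $\Delta_i$ equals $-y_i$. Given the data and $\Delta$, on $\mathcal H$, the variable $\langle Z\theta,\Delta\rangle$ thus has mean at most $W-c_1\|\Delta\|^2$. By (F4), its variance is at most $2\|\Delta\|^2$.

Take $\varphi_\theta(x,Z)=2\langle Z\theta,x\rangle/c_1$ and fix a failure probability $\delta'>0$. By Chebyshev's and Markov's inequalities, (5) eventually holds with $A=C(1+\mathbb EW1_{\mathcal H})$, where $C$ depends on $\delta'$, $\rho$ and $\iota$.

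Since $N\sim m$, bound (7) gives $\beta^2A\to0$ when $\rho$ is close to one and $\iota$ is small. Apply Lemma A.1 and let $\delta'\downarrow0$. ∎

## C Additional proofs

### C.1 Proof of Lemma A.1

We construct a statistic whose null behavior mimics that of $T$ under the alternative.

**Step 1: Coupling the responses.** Take a unit-rate Poisson process of points $(y,h,t)$ in $\mathbb R^n\times(0,\infty)^2$, independent of everything else. Let $E(x)$ be the $y$-coordinate of the point with smallest $t$ among those whose $h$ lies below the $N(\beta x,I_n)$ density at $y$. Then $E(x)\sim N(\beta x,I_n)$.

For two arguments $x,x'$, the values agree if the first point below either density lies below both. Hence $\mathbb P\{E(x)\ne E(x')\}$ is at most twice the total variation distance between the two laws. By (F1),
$$\mathbb P\{E(x)\ne E(x')\}\le|\beta|\,\|x-x'\|.$$
Put $Y(x)=E(x)+Z\xi$. The sampler does not read the response, so setting $Y=Y(X)$ produces the joint law of data and copies under (4).

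**Step 2: The statistic.** Let $U$ be an independent uniform variable on $[0,1]$, and define
$$\mathrm{lev}(x)=\lfloor\delta\varphi_\theta(x,Z)/A+U\rfloor,\qquad T^*(x,Z)=\mathrm{lev}(x)+\Phi\{T(x,Y(x),Z)\}.$$
Given $\theta$, $U$ and the Poisson process, $T^*$ is a fixed statistic that ignores the response. Validity applies to it whenever $\theta\in\Theta_s$.

Call a copy *bad* if its level exceeds that of $X$, or if the levels agree and $Y(\widetilde X)\ne Y(X)$. For any other copy, $T^*(\widetilde X,Z)\ge T^*(X,Z)$ implies $T(\widetilde X,Y,Z)\ge T(X,Y,Z)$. Therefore
$$\mathrm{pval}_{T^*}\le\mathrm{pval}_T+W,$$
where $W$ is the total weight of bad copies.

**Step 3: The weight of bad copies.** On the event in (5), the increment of $\varphi_\theta$ is at most $A$. The level therefore rises with probability at most $\delta$ over $U$. Equal levels require an increment above $-A/\delta$, and hence $\|\Delta\|^2\le2A/\delta$. Adding the failure probability in (5) gives
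$$\mathbb EW\le2\delta+|\beta|\sqrt{2A/\delta}=:w.$$
By validity and Markov's inequality,
$$\mathbb P(\theta\in\Theta_s,\ \mathrm{pval}_T\le\alpha)\le\mathbb P(\theta\in\Theta_s,\ \mathrm{pval}_{T^*}\le\alpha+\sqrt w)+\sqrt w\le\alpha+\varepsilon+2\sqrt w.$$
The left side is at least $\inf_\theta\mathrm{Pow}(\theta)-\delta$, and $\delta\le\sqrt w$. For copies of $X_*$, let $E(x)$ depend on the first $n$ coordinates of $x$ and repeat the argument. ∎

### C.2 Proof of Lemma A.2

**Step 1: An exact representation.** Write $\theta=\rho\theta_0$ with $\theta_0^\top\Sigma\theta_0=1$, and put $\zeta=B\theta_0\sim N(0,I_L)$. The matrix $O=BG^{-1/2}$ is uniformly distributed among matrices with orthonormal columns, independently of $G$. It maps the unit vector $v=G^{1/2}\theta_0/\|\zeta\|$ to $\zeta/\|\zeta\|$.

The response $x$ depends on $B$ only through $\zeta$. Given $(G,\zeta,x)$, the restriction of $O$ to $v^\perp$ is therefore a uniform isometric embedding into $\zeta^\perp$. It follows that
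$$O^\top x=\frac{\langle x,\zeta\rangle}{\|\zeta\|}v+\hat\nu Fu,\qquad F^2\sim\frac{(L-d)\chi^2_{d-1}}{\chi^2_{L-d}}.$$
Here the two chi-squared variables are independent, $u$ is uniform on the unit sphere of $v^\perp$ given $(G,\zeta,x,F)$, and $\hat\nu$ is a function of $(\zeta,x,F)$.

Draw independent $R\sim\chi_{d-1}$ and $z\sim N(0,1)$, and put $g_k=Ru+zv$. This vector is standard normal given $(G,\zeta,x,F)$, so it is independent of $\hat\Omega_k$. The claimed decomposition holds with
$$h_k=\Big\{\frac L{\|\zeta\|^2}\frac{\langle x,\zeta\rangle}{m_k}-\rho\omega(\rho)\Big\}\theta_0+\hat\Omega_k^{1/2}\{(F-R)u-zv\}.$$

**Step 2: The remainder.** By Stein's identity, $\langle x,\zeta\rangle/m_k$ averages $m_k$ i.i.d. variables with mean $\rho\omega(\rho)$ and uniformly bounded moments of each order. Also $L/\|\zeta\|^2=1+O(L^{-1/2})$ in mean square. The first term of $h_k$ thus has expected norm at most $C/\sqrt m$.

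Chi variables have bounded variance, and
$$\mathbb E(\sqrt{L-d}/\chi_{L-d}-1)^2\le C/(L-d)\le C/d.$$
Hence $\mathbb E(F-R)^2\le C$, which bounds the second term on $\mathcal E_k$.

Outside probability $Ce^{-cm}$, we have $\|x\|^2\le Cm$ and, by (F2), $\|G^{-1}\|\le C/L$. Since $\hat\nu^2\le\|x\|^2/(L-d)$, these bounds imply $\mathcal E_k$.

**Step 3: Logistic calibration.** The representation gives
$$\hat q_k=\frac L{\|\zeta\|^2}\Big(\frac{\langle x,\zeta\rangle}{m_k}\Big)^2+\frac{L\hat\nu^2}{m_k^2}(F^2-d).$$
Here $L\hat\nu^2\le Cm$ and $\mathbb E|F^2-d|\le C\sqrt d$. Consequently,
$$\mathbb E|\hat q_k-\rho^2\omega(\rho)^2|\le C(m^{-1/2}+\sqrt d/m).$$
On $[0,1]$, the derivative of $\rho\omega(\rho)$ is $\mathbb E\{\zeta_1^2\psi'(\rho\zeta_1)\}\ge c$. The derivative of $\rho^2\omega(\rho)^2$ is therefore at least $c\rho$. Also $|\omega'(\rho)|\le C\rho$, because $\psi''(0)=0$. So $\omega$ is a Lipschitz function of $\rho^2\omega^2$, which proves the last claim. ∎

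### C.3 Proof of Lemma A.3

**Step 1: Regressing $Z$ on $X$.** Put $v=1+\rho^2$ and $q=n-1$. Given $(\theta,X)$, we have $Z=X\theta^\top/v+E$, where the rows of $E$ are independent $N\{0,(I+\theta\theta^\top)^{-1}\}$. Thus $Z\theta-\kappa X=E\theta\sim N(0,\kappa I_n)$. In particular, its component along $X$ is $N(0,\kappa)$.

Let the columns of $O=O(X)$ be an orthonormal basis of $X^\perp$. Put
$$\Gamma=O^\top Z,\qquad\mathcal V=(X,Z^\top X,X',Z').$$
The data $(X_*,Z_*)$ are equivalent to $(\mathcal V,\Gamma)$. Given $(\theta,\mathcal V)$, the matrix $\Gamma$ has density $v^{q/2}\exp(-\|\Gamma\theta\|^2/2)$ relative to a standard Gaussian $q\times d$ matrix. It remains to bound $\langle\Gamma\theta,O^\top u\rangle$.

**Step 2: Overlap of posterior draws.** Let $\theta,\theta'$ be independent posterior draws given $\mathcal V$. Let $H$ count the blocks in which their positions agree. We show that
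$$\mathbb E\binom Hk\le\frac{(sp)^k}{k!},\qquad p=\frac{e^{3a^2}}J.\tag{8}$$

Fix a set $\mathcal B$ of $k$ blocks, and let $\theta_{\mathcal B}$ be the corresponding part of $\theta$. Apply the Cauchy–Schwarz inequality over signs, and then Jensen's inequality. The probability that all positions in $\mathcal B$ agree is at most
$$2^k\,\mathbb E\sum_z\mathbb P(\theta_{\mathcal B}=z\mid X_*,Z_*,\theta_{\mathcal B^c})^2=2^k\,\mathbb E\frac{\mathcal L(\theta_{\mathcal B})}{\sum_z\mathcal L(z)}.$$
Here $z$ ranges over $(2J)^k$ values, and
$$\mathcal L(z)=\exp\{\langle X_*-Z_*\theta_{\mathcal B^c},Z_*z\rangle-\|Z_*z\|^2/2\}.$$
Sign symmetry and Jensen's inequality give $\sum_z\mathcal L(z)\ge(2J)^k\exp(-\operatorname{ave}_z\|Z_*z\|^2/2)$. Also $\mathbb E\{\mathcal L(\theta_{\mathcal B})\mid Z_*,\theta\}=\exp(\|Z_*\theta_{\mathcal B}\|^2)$.

Each $\|Z_*z\|^2$ has law $(ka^2/N)\chi_N^2$. By convexity, the agreement probability is at most
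$$J^{-k}\,\mathbb E\exp\Big(\frac{3ka^2}{2N}\chi_N^2\Big)=J^{-k}\Big(1-\frac{3ka^2}N\Big)^{-N/2}\le p^k,$$
where we used $3ka^2/N\le1/2$. Summing over $\mathcal B$ proves (8). Since $c_0\le1/6$, we also have $np\le1$.

**Step 3: Removing conspicuous coordinates.** Let $\pi_j=\mathbb P(\theta_j\ne0\mid\mathcal V)$. Let $\mathcal E$ be the event that $\pi_j\le ts/n$ for every $j\in\operatorname{supp}\theta$. Since $\mathbb E\sum_j\pi_j^2=\mathbb EH\le sp$,
$$\mathbb P(\mathcal E^c)\le\mathbb E\sum_j\pi_j1\{\pi_j>ts/n\}\le np/t\le1/t.$$
Put $\Pi=\mathbb E(\theta\theta^\top1_{\mathcal E}\mid\mathcal V)/\rho^2$. Its trace is at most one, and its diagonal entries are at most $t/n$. The squared Frobenius norm of its off-diagonal part has expectation at most $\mathbb E\{H(H-1)\}/s^2\le p^2$. Hence
$$\mathbb E\|\Pi\|\le2t/n.\tag{9}$$

**Step 4: A Hermite expansion.** For $g\in\mathbb R^q$, let $F(g)=v^{q/2}e^{-\rho^2\|g\|^2/2}gg^\top$. For any matrix-valued function $f$, write
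$$[f]=\int1_{\mathcal E}\,f(\Gamma\theta/\rho)\ \mathbb P(\mathrm d\theta\mid\mathcal V).$$
Let $\mathbb E_0$ denote expectation with $\Gamma$ standard Gaussian and independent of $\mathcal V$. The density in Step 1 gives
$$\mathbb E\langle\Gamma\theta,O^\top u\rangle^21_{\mathcal E}\le\rho^2\,\mathbb E_0\|[F]\|.\tag{10}$$

Expand the even function $F$ into Hermite components $F_0+F_2+F_4+\cdots$. Gaussian integration gives
$$F_0=\frac Iv,\qquad F_2(g)=\frac{gg^\top-I}{v^2}-\frac\kappa{2v}(\|g\|^2-q)I.$$
Thus $\|[F_0]\|\le1$ and
$$[F_2]=\frac{\Gamma\Pi\Gamma^\top-(\operatorname{tr}\Pi)I}{v^2}-\frac\kappa{2v}\{\operatorname{tr}(\Gamma\Pi\Gamma^\top)-q\operatorname{tr}\Pi\}I.$$
The term in braces is centered, with conditional variance $2q\|\Pi\|_F^2\le2n\|\Pi\|$. By (F3) and (9), $\mathbb E_0\|[F_2]\|\le Ct$.

**Step 5: The higher components.** Let $g,g'$ be standard normal vectors whose coordinate pairs are independent with correlation $r$. Then $\mathbb E\langle F(g),F(g')\rangle=\Psi(r^2)$, where $\Psi(y)=\sum_ky^k\,\mathbb E\|F_{2k}(g)\|_F^2$.

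Weighting one coordinate pair by $ve^{-\rho^2(g_i^2+g_i'^2)/2}$ gives total mass $(1-\kappa^2r^2)^{-1/2}$. After normalization, the pair is Gaussian with variance and covariance
$$\frac{1-\kappa r^2}{v(1-\kappa^2r^2)}\qquad\text{and}\qquad\frac{(1-\kappa)r}{v(1-\kappa^2r^2)}.$$
Since $\langle gg^\top,g'g'^\top\rangle=\langle g,g'\rangle^2$, we obtain
$$\Psi(y)=v^{-2}(1-\kappa^2y)^{-q/2-2}\big\{q(1-\kappa y)^2+q(q+1)(1-\kappa)^2y\big\}.$$
Differentiate twice and use $\kappa\le1/6$. For an absolute constant $C_1\ge1$,
$$\Psi''(y)\le Cn^3\kappa^2\exp(C_1n\kappa^2y),\qquad0\le y\le1.$$
We now fix $c_0=1/(5+C_1)$.

For the two posterior draws, $r=\langle\theta,\theta'\rangle/\rho^2$ satisfies $|r|\le H/s\le1$. The coefficients of $\Psi$ are nonnegative, so
$$\mathbb E_0\|[F-F_0-F_2]\|_F^2\le\tfrac12\mathbb E\{r^4\Psi''(r^2)\}\le\frac{Cn^3\kappa^2}{s^4}\,\mathbb E(H^4e^{\lambda H}),\tag{11}$$
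where $\lambda=C_1n\kappa^2/s$.

Since $n\kappa/s\le a^2$, we have $\lambda\le C_1a^2$. The choice of $c_0$ then shows that $p'=pe^\lambda$ satisfies $np'\le e^{-2a^2}$. Differentiating $(1+z)^H=\sum_k\binom Hkz^k$ at $z=e^\lambda-1$ and using (8) gives
$$\mathbb E\{H(H-1)\cdots(H-k+1)e^{\lambda H}\}\le(sp')^k\exp\{sp(e^\lambda-1)\}.$$
The exponent is at most $sp'\lambda=C_1np'\kappa^2\le C_1$. Therefore $\mathbb E(H^4e^{\lambda H})\le C\{sp'+(sp')^4\}$, and the right side of (11) is at most
$$C(np'a^4+n^3p'^4)\le C.$$

Together with Step 4, this gives $\mathbb E_0\|[F]\|\le Ct$. By (10), the bound $\rho^2\le2\kappa$ and Step 1,
$$\mathbb E\langle Z\theta-\kappa X,u\rangle^21_{\mathcal E}\le Ct\kappa.$$
Markov's inequality and $\mathbb P(\mathcal E^c)\le1/t$ finish the proof. ∎
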